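# Information Required to Prevent Unbiased Quantized Consensus Over Dynamic Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Unbiased quantized consensus converges over every sequence of connected graphs fixed in advance, but it can be prevented by a sequence that reacts to the opinions. This paper determines how much such a sequence has to know, measured by the directed information from the opinions to the network. For every family of connected graphs closed under relabeling, the least information rate at which some initial profile can be kept at range $K$ forever is shown to equal a one-step minimum entropy production $R_K$. This rate is then evaluated for fixed $K$ and a large number $n$ of agents. Over graphs with at most $m$ edges and diameter at most $D$, where $n\le m\le n^2/5$ and $\log n\ll D\ll n$, preventing consensus costs $R_2\sim 16/(nmD)$ nats per step, while $R_K\sim\pi^2(K-2)^2/(mD)$ for $K\ge3$. Over all connected graphs, $R_2=\Theta(n^{-4})$ and $R_K\sim 27\pi^2(K-2)^2/(2n^3)$ for $K\ge 3$. Finally, with no restriction on $m$ and $D$, a network that uses $J$ nats in total has expected convergence time at most $nmD\,(J+(L-1)\ln 4n)$ from every profile of range $L\ge2$.

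## I. Introduction

In many distributed systems, agents with finite memory must agree on the average of their values while the links between them change. A basic model is the quantized gossip of Kashyap, Başar and Srikant [1]. In its unbiased form, a uniformly random edge is selected at each step, and one unit passes from the endpoint with the larger value to the other endpoint.

Its convergence time is polynomial when the graphs are connected and do not depend on the opinions. Bounds for related protocols appear in [3] and [4]. For the unbiased protocol with bounded initial range, Etesami and Başar [2] gave the bound $O(nmD\log n)$ for static networks and $O(n^2mD\log^2 n)$ for time-varying ones. The latter is quoted in [5] in the stronger form $O(nmD\log^2n)$. Metropolis rates are treated in [5], and Shimizu and Shiraga [6] bound the hitting and coalescing times of general reversible walks on dynamic graphs.

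The results for dynamic graphs in [2], [5] and [6] assume that the sequence of graphs is fixed beforehand. A remark in [2] explains why: a network that sees the opinions can keep the two extreme values apart forever. This leaves open everything between no knowledge and full knowledge. We therefore ask: *how much must a connected network learn about the opinions in order to delay consensus, or to prevent it?*

We measure knowledge by Massey's directed information [7] and prove three results.

- **An exact formula** (Theorem 1). Consider a family of connected graphs closed under relabeling. The least rate that sustains range $K$, from a suitably chosen initial profile, is the value $R_K$ of a one-step variational problem. From that profile, a large budget of $B$ nats buys a delay of $(1+o(1))B/R_K$ steps.
- **A convergence bound for state-dependent networks** (Theorem 2). The expected convergence time is at most $nmD\,(J+(L-1)\ln4n)$, where $J$ is the total information used and $L$ is the initial range. For $J=0$ and bounded $L$, this extends the static bound of [2] to time-varying networks.
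- **Asymptotics** (Theorem 3). For fixed $K$, we find $R_K$ with its leading constant when $n\le m\le n^2/5$ and $\log n\ll D\ll n$. Over all connected graphs we find the leading constant for $K\ge3$ and the order for $K=2$. In both settings, sustaining range $3$ costs order $n$ times as much as sustaining range $2$.

Data-rate theorems [8] and control with minimum directed information [9] ask the corresponding question for stabilization. The principle behind our converse, that feedback must pay for the entropy produced by the uncontrolled dynamics, goes back at least to Touchette and Lloyd [10]. Horowitz and England [11] develop it for the cost of holding a Markov process in a prescribed distribution, and Leighton et al. [12] use the passive entropy rate to bound information rates. Designing optimal feedback by time reversal is also a known idea [13].

Our controller is weak, since it cannot change any opinion and can only choose a connected graph. It nevertheless attains the entropy bound, because a trivial update is a transposition and a transposition can be undone by relabeling the graph. Most of the work then lies in minimizing the entropy production over all graphs and distributions.

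Section II sets up the model. Section III proves the exact formula and the convergence bound, and Section IV evaluates the rate for large networks. Section V concludes. Appendix I proves two technical lemmas, and Appendix II gives the matching constructions.

**Notations.** Throughout, $V=\{1,\dots,n\}$ with $n\ge4$, and graphs are simple and connected. The range of $x\in\mathbb Z^V$ is $\max_ix_i-\min_ix_i$. Permutations of $V$ act on vectors, on graphs and on functions of vectors. The transposition of the endpoints of $e$ is $\sigma_e$. For a graph $G$ with $m$ edges, $P_G=\frac1m\sum_{e\in E(G)}\sigma_e$. Entropy $H$ and mutual information $I$ are in nats. We write $x^t=(x(0),\dots,x(t))$, and likewise for other sequences. Norms and inner products are Euclidean.

## II. Quantized Consensus over Causal Networks

### A. Model

Let $\mathbb G$ be a family of graphs on $V$ that is closed under relabeling. The initial profile $x(0)\in\mathbb Z^V$ is deterministic and may be known to the network. At time $t$, an edge $\{i,j\}$ of a graph $G(t)\in\mathbb G$ is selected, and

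$$x_i(t+1)=x_i(t)+\operatorname{sgn}\big(x_j(t)-x_i(t)\big).$$

Agent $j$ updates symmetrically and the other agents keep their values. The range never increases. For $K\ge2$, let $T_K$ be the first time at which the range is less than $K$. Thus $T_2$ is the convergence time.

**Definition 1.** A *causal network* is a sequence of finite-valued random signals $Y_0,Y_1,\dots$ such that

- $G(t)$ is a function of $Y^t$;
- given $(x^t,Y^t)$, the edge selected at time $t$ is uniform in $G(t)$.

The *information used* by the network is

$$J_N=\sum_{t=0}^N I(x^t;Y_t\mid Y^{t-1}),\qquad J=\lim_{N\to\infty}J_N .$$

There is no other restriction on the signals. One may take $Y_t=G(t)$, so every nonanticipating graph process is covered. Randomness that is independent of the opinions costs nothing, and the sequences of [2] have $J=0$. Since $J_N\le H(Y^N)$, a lower bound on $J_N$ also bounds from below the entropy of the messages sent to the network.

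### B. Flat profiles and random walks

An update is *trivial* if the two values differ by at most one. A trivial update along $e$ maps $x$ to $\sigma_ex$. A nontrivial update lowers $\sum_ix_i^2$ by at least $2$, as observed in [1].

Call $x$ *flat* on $G$ if $|x_i-x_j|\le1$ on every edge. Let $S_K(G)$ be the set of flat profiles with minimum $0$ and maximum $K$. It is nonempty exactly when $G$ has diameter at least $K$.

A *two-walker profile* has one entry $0$, one entry $2$, and all other entries $1$. As in [2], we identify it with the pair $(a,b)$ of positions of the $0$ and the $2$. These walkers are moved by the transpositions $\sigma_e$, and they *meet* when the selected edge is $\{a,b\}$.

### C. Entropy production

Let $X$ have a finitely supported law $\mu$, and let $e$ be an independent uniform edge of $G$. Put

$$\Delta_G(\mu)=H(\mu P_G)-H(\mu)=I(e;\sigma_eX).$$

**Definition 2.** The *critical rate* is

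$$R_K(\mathbb G)=\min\{\Delta_G(\mu):\ G\in\mathbb G,\ \mu\text{ a probability on }S_K(G)\}.$$

It is infinite if no graph of $\mathbb G$ has diameter at least $K$. In that case no profile of range at least $K$ is flat, and no network can sustain such a range.

**Lemma 1.** *Suppose that $R_K=R_K(\mathbb G)$ is finite.*

1. *If $G\in\mathbb G$ and $\mu$ is supported on flat profiles of range at least $K$, then $\Delta_G(\mu)\ge R_K$.*
2. *Some minimizer is supported on the rearrangements of a single profile. For $K=2$, every law on $S_2(G)$ can be replaced by a law on flat two-walker profiles without increasing $\Delta_G$.*
3. *$R_K>0$.*

*Proof.* By data processing, $I(e;\sigma_eX)$ cannot increase when $X$ is passed through a map, possibly random, that commutes with permutations. The map $x\mapsto\min(x-\min_ix_i,K)$ gives the first claim.

For $K=2$, use the map that keeps one uniformly chosen $0$ and one uniformly chosen $2$ and sets all other entries to $1$. For general $K$, the multiset of values of $X$ is independent of $e$ and is determined by $\sigma_eX$. Hence $\Delta_G(\mu)$ is the average of $\Delta_G$ over the laws conditioned on this multiset. This gives the second claim.

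If $\Delta_G(\mu)=0$, then $\mu$ is invariant under all products $\sigma_e\sigma_f$ of edge transpositions, and hence under all even permutations. Some even permutation puts a $0$ next to a $K$, so $\mu$ is not supported on $S_K(G)$. ∎

## III. Main Results for General Networks

We begin with the exact formula. For the converse, we follow the conditional law of the profile given the signals. Only boundedly many updates are nontrivial, so this law is usually concentrated on flat profiles, where each update raises its entropy by at least $R_K$. For the direct part, the network relabels a single graph so that, in its own coordinates, the profile always has the minimizing law.

**Theorem 1.** *Let $K\ge2$, and let $\mathbb G$ be closed under relabeling with $R_K=R_K(\mathbb G)<\infty$.*

*(a) For every $x(0)$ and $\varepsilon>0$ there is a constant $C=C(n,x(0),\varepsilon)$ such that every causal network satisfies*

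$$J_N\ge(R_K-\varepsilon)\,\mathbb E[\min(T_K,N)]-C\qquad\text{for all }N.$$

*(b) There are a profile $x(0)$ of range $K$ and a causal network such that $T_K=\infty$ almost surely and $J_N\le R_KN$ for all $N$. For $K=2$, any two-walker profile can be used.*

*Hence $R_K$ is the least value of $\limsup_N J_N/N$ over all initial profiles and networks with $T_K=\infty$ almost surely. For the profile in (b), $\sup\{\mathbb ET_K:J\le B\}\sim B/R_K$ as $B\to\infty$.*

*Proof.* (a) Let $A_t=\mathbf 1\{T_K>t\}$ and $U_t=(A_t,Y_t)$. Let $\xi_t=x(t)$ if $A_t=1$, and let $\xi_t$ be an absorbing state otherwise. Then $\xi_t$ takes values in a finite set $\Omega$. Write $Q_G$ for its transition matrix when the graph is $G$, and $\mu_t$ for its conditional law given $U^t$.

For a law $\mu$ on the nonabsorbing states, let $b_G(\mu)$ be the mass of the profiles that are not flat on $G$. The function $H(\mu Q_G)-H(\mu)$ is continuous in $\mu$. By Lemma 1, it is at least $R_K$ when $b_G(\mu)=0$. By compactness, there is $C_1$ such that, for all $G\in\mathbb G$ and all $\mu$,

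$$H(\mu Q_G)-H(\mu)\ge R_K-\varepsilon/2-C_1b_G(\mu).$$

A profile that is not flat undergoes a nontrivial update with probability at least $n^{-2}$. There are at most $\|x(0)\|^2$ such updates, so $\sum_t\mathbb E[A_tb_{G(t)}(\mu_t)]\le n^2\|x(0)\|^2$. Given $U^t$, the law of $\xi_{t+1}$ is $\mu_tQ_{G(t)}$. Writing $\tau=\mathbb E[\min(T_K,N)]$, we obtain

$$\sum_{t=0}^{N-1}\big[H(\xi_{t+1}\mid U^t)-H(\xi_t\mid U^t)\big]\ge(R_K-\varepsilon/2)\tau-C_2.\tag{1}$$

The left side of (1) equals $H(\xi_N\mid U^N)+\sum_{t=1}^NI(\xi_t;U_t\mid U^{t-1})$. Both $\xi_t$ and $A^t$ are functions of $x^t$, so the chain rule gives

$$\begin{aligned}I(\xi_t;U_t\mid U^{t-1})&\le H(A_t\mid A^{t-1})+I(x^t;Y_t\mid Y^{t-1},A^t)\\&\le H(A_t\mid A^{t-1})+I(x^t;Y_t\mid Y^{t-1}).\end{aligned}$$

The left side of (1) is therefore at most $\ln|\Omega|+H(A^N)+J_N$. The sequence $A^N$ is determined by $\min(T_K,N+1)$, a nonnegative integer with mean at most $\tau+1$. Thus $H(A^N)\le1+\ln(2+\tau)\le\varepsilon\tau/2+C_3$, which proves (a).

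(b) Take a minimizer $(G,\mu)$ as in Lemma 1(2), and let $x(0)$ be any rearrangement of a profile in its support. Let $G$ have $m$ edges and put $\nu=\mu P_G$. The network keeps a permutation $\gamma_t$ and uses $G(t)=\gamma_tG$. We arrange that $Z_t=\gamma_t^{-1}x(t)$ has law $\mu$ for every $t$.

To start, choose $Y_0=\gamma_0$ at random so that $Z_0\sim\mu$. This uses no information, because $x(0)$ is deterministic.

If $Z_t\sim\mu$, then $x(t)$ is flat on $G(t)$. The update is therefore trivial, and $Z'=\gamma_t^{-1}x(t+1)$ has law $\nu$. Let $Y_{t+1}$ be an edge $f$ of $G$, drawn with probability

$$\frac{\mu(\sigma_fZ')}{m\,\nu(Z')},\tag{2}$$

and set $\gamma_{t+1}=\gamma_t\sigma_f$. Then $Z_{t+1}=\sigma_fZ'$ and $\mathbb P(Y_{t+1}=f,\,Z_{t+1}=z)=\mu(z)/m$. In particular $Z_{t+1}\sim\mu$, and by induction $T_K=\infty$ almost surely. By (2),

$$H(Y_{t+1}\mid x^{t+1},Y^t)=\ln m+H(\mu)-H(\nu)=\ln m-R_K.$$

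Since $H(Y_{t+1}\mid Y^t)\le\ln m$, each step uses at most $R_K$ nats.

For the last assertion, (a) gives $\mathbb ET_K\le(B+C)/(R_K-\varepsilon)$. Conversely, run the network of (b) up to time $\lfloor B/R_K\rfloor$ and then freeze the graph. ∎

**Remark 1.** The rate in (b) can be approached with actual bits when one channel serves many independent networks. By [14], given shared randomness, a channel with mutual information $i$ bits can be simulated exactly by a prefix code of expected length at most $i+\log_2(i+1)+5$. Apply this at each step to $M$ copies of (2), for which $i=MR_K/\ln2$. The expected number of bits per network and per step is then at most $R_K/\ln2+o(1)$ as $M\to\infty$.

The constant $C$ in Theorem 1 is not explicit. To obtain an explicit bound we need an inequality for two walkers. It extends the classical bound $4/(nD)$ on the algebraic connectivity [15], with the same constant.

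**Lemma 2.** *Let $\mathcal L$ be the Laplacian of a connected weighted graph on $V$ whose effective resistances are at most $\rho$. If $F:V\times V\to\mathbb R$ vanishes on the diagonal, then*

$$\langle F,(\mathcal L\otimes \mathrm{Id}+\mathrm{Id}\otimes\mathcal L)F\rangle\ge\frac4{n\rho}\|F\|^2 .$$

*Proof.* Let $\phi_0,\dots,\phi_{n-1}$ be orthonormal eigenvectors with eigenvalues $0=\lambda_0<\lambda_1\le\cdots$. Write $d_i(a,b)=\phi_i(a)-\phi_i(b)$. The spectral formula for effective resistance gives

$$\sum_{i\ge1}d_i(a,b)^2/\lambda_i\le\rho.\tag{3}$$

Under the uniform law, $\phi_1$ has variance $1/n$. This is at most one quarter of its squared range, so (3) gives $\lambda_1\ge4/(n\rho)$.

Expand $F=\sum c_{ij}\,\phi_i\otimes\phi_j$. The quadratic form equals $\sum(\lambda_i+\lambda_j)c_{ij}^2$, and the terms with $i\ne j$ obey the required bound. Put $c_i=c_{ii}$. Since $F$ has trace zero, $c_0=-\sum_{i\ge1}c_i$.

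Consider the function $\Psi=\sum_{i\ge1}c_id_i^2$ on $V\times V$. Using $\sum_{a,b}d_i(a,b)^2=2n$ and orthogonality, we find $\langle\Psi,\phi_j\otimes\phi_j\rangle=-2c_j$ for every $j\ge0$. By (3) and Cauchy–Schwarz, $\Psi^2\le\rho\sum_{i\ge1}\lambda_ic_i^2d_i^2$ pointwise. Bessel's inequality now gives

$$4\sum_{j\ge0}c_j^2\le\|\Psi\|^2\le n\rho\sum_{i\ge1}2\lambda_ic_i^2 .$$

This is the required bound for the terms with $i=j$. ∎

For deterministic sequences, the next proof sharpens the spectral argument of [5]. A change of measure then extends it to causal networks.

**Theorem 2.** *Suppose that every graph of $\mathbb G$ has at most $m$ edges and diameter at most $D$. For every causal network and every initial profile of range $L\ge2$,*

$$\mathbb ET_2\le nmD\,\big(J+(L-1)\ln4n\big).$$

*Proof.* Put $\theta=1/(nmD)$, and first let the sequence of graphs be deterministic. Let $M_G$ be the transition matrix of two walkers that are killed when they meet. It is symmetric and nonnegative.

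Extend a function $F$ of distinct pairs by zero on the diagonal. Then $|E(G)|\langle F,(\mathrm{Id}-M_G)F\rangle$ is the form in Lemma 2, except that the terms $F(a,b)^2$ arising from moves to the diagonal appear once instead of twice. Since effective resistances are at most $D$, the Perron–Frobenius theorem gives $\|M_G\|\le1-2\theta$.

Let $\tau$ be the first time at which the range decreases. A nontrivial update leaves neither endpoint with an extreme value. Hence, if $\tau>t$, a maximum and a minimum of $x(t)$ can be traced back through the transpositions to two walkers that have not met. Summing over their starting positions,

$$\mathbb P(\tau>t)\le\langle\mathbf 1,M_{G(0)}\cdots M_{G(t-1)}\mathbf 1\rangle\le n^2e^{-2\theta t}.$$

It follows that $\mathbb Ee^{\theta(\tau-1)}\le\int_0^\infty\min(1,n^2/y^2)\,dy=2n$, and so $\mathbb Ee^{\theta\tau}\le4n$. Applying the Markov property at each decrease of the range gives

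$$\mathbb Ee^{\theta T_2}\le(4n)^{L-1}.\tag{4}$$

Now take a causal network, and let $\mathbb P$ be the law of $(x^N,Y^N)$. Define $\mathbb Q$ by replacing each factor $\mathbb P(y_t\mid x^t,y^{t-1})$ with $\mathbb P(y_t\mid y^{t-1})$ and keeping the transition probabilities of the profile. The relative entropy of $\mathbb P$ with respect to $\mathbb Q$ is $J_N$.

Under $\mathbb Q$, the whole sequence $Y^N$ can be drawn first, so (4) applies conditionally on it. The variational formula for relative entropy yields

$$\theta\,\mathbb E[\min(T_2,N)]\le J_N+\ln\mathbb E_{\mathbb Q}e^{\theta\min(T_2,N)}\le J+(L-1)\ln4n.$$

Let $N\to\infty$. ∎

The scale $n^4$ also appears when a single network is served by a channel of fixed rate.

**Corollary 1.** *Start from a two-walker profile and allow all connected graphs. Suppose that the network receives one of nine symbols at the times $s,2s,\dots$, and that $G(t)$ is determined by $t$ and the symbols received so far. There is an absolute constant $c>0$ such that, for large $n$:*

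1. *if $s\ge3n^4$, every such network has $\mathbb ET_2=O(n^4\log n)$;*
2. *if $n^3\le s\le cn^4$, some such network has $\mathbb ET_2\ge s\,e^{cn^4/s}$.*

*Proof.* At most $9^{t/s}$ sequences of symbols can be received by time $t$. Apply (4) to each of them with $\theta=2/n^4$. For $s\ge3n^4$ this gives $\mathbb P(T_2>t)\le9^{t/s}\,4n\,e^{-2t/n^4}\le4n\,e^{-t/n^4}$, which proves the first claim. The second is proved in Appendix II. ∎

## IV. The Critical Rate over Large Networks

We bound $R_K$ from below in two stages. First we compare $\Delta_G(\mu)$ with a Dirichlet form of $\sqrt\mu$. Then we bound that form on flat profiles, using Lemma 2 when $K=2$ and a problem on a line when $K\ge3$.

A general discrete-time comparison of this kind is due to Miclo [16]. We need the factor $4$ that holds in continuous time. The next lemma recovers it for any set of transitions of small total probability.

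**Lemma 3.** *For every $K$ and $\delta\in(0,1)$ there is $C$ with the following property. Let $G$ have $n\ge C$ vertices and $m$ edges, and let $\mu$ be a probability on $\{0,\dots,K\}^V$. Let the weights $w_e(x)\in[0,1]$ satisfy $w_e(\sigma_ex)=w_e(x)$ and $\sum_ew_e(x)\le W$ for all $x$. Then, with $u=\sqrt\mu$,*

$$(m+CW)\,\Delta_G(\mu)\ge4(1-\delta)\,\mathcal E_w(u),\qquad \mathcal E_w(u):=\tfrac12\sum_{x,e}w_e(x)\big(u(\sigma_ex)-u(x)\big)^2 .$$

Next fix $k\ge1$. Call a word $z\in\{0,\dots,k\}^\ell$ *admissible* if $z_1=0$, $z_\ell=k$ and $|z_i-z_{i+1}|\le1$ for all $i$. For $\ell>k$, let $\kappa_\ell$ be the minimum of

$$\mathcal E(f)=\sum_{i=1}^{\ell-1}\langle f,(\mathrm{Id}-\sigma_{i,i+1})f\rangle$$

over unit vectors $f$ supported on admissible words.

**Lemma 4.** *Every $\kappa_\ell$ is positive, and $\liminf_{\ell\to\infty}\ell\kappa_\ell\ge\pi^2k^2/4$.*

Both lemmas are proved in Appendix I.

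**Lemma 5.** *For every $K\ge2$ and $\varepsilon\in(0,1)$ there is $C$ with the following property. If $G$ has $n\ge C$ vertices, $m$ edges and diameter $D$, then every probability $\mu$ on $S_K(G)$ satisfies*

$$\Delta_G(\mu)\ge\frac{16-\varepsilon}{nm(D+C)}\quad(K=2),\qquad \Delta_G(\mu)\ge\frac{\pi^2(K-2)^2-\varepsilon}{(m+CD)(D+C)}\quad(K\ge3).$$

*Proof.* Let $K=2$. By Lemma 1 we may assume that $\mu$ is a law on nonadjacent pairs of walkers. Fix $\eta\in(0,1)$, and call a vertex *heavy* if its degree exceeds $\eta m$. There are at most $2/\eta$ heavy vertices.

Give conductance $\eta$ to the edges that touch a heavy vertex, and conductance $1$ to the others. Every weighted degree is then at most $\eta m$. A shortest path contains at most $4/\eta$ edges of conductance $\eta$, so all effective resistances are at most $D+4/\eta^2$.

Let $w_e(x)$ be the conductance of $e$ if $x$ is a two-walker profile and $e$ touches a walker, and let it be zero otherwise. We may take $W=2\eta m$. Since $u$ vanishes on adjacent pairs, $\mathcal E_w(u)$ is exactly the form of Lemma 2, applied to $u$ extended by zero on the diagonal. Lemma 3 gives

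$$m(1+2C\eta)\,\Delta_G(\mu)\ge\frac{16(1-\delta)}{n(D+4/\eta^2)} .$$

The claim follows by choosing first $\delta$ and then $\eta$ small.

Now let $K\ge3$. For each $x\in\{0,\dots,K\}^V$ that takes both values $0$ and $K$, choose a shortest path from the set $x^{-1}(0)$ to the set $x^{-1}(K)$, by a rule that depends only on these two sets. Its $\ell<D$ interior vertices carry values in $\{1,\dots,K-1\}$. Put $w_e(x)=1$ if $e$ joins two consecutive interior vertices, and $w_e(x)=0$ in all other cases. These transpositions preserve the two sets and hence the path. Thus Lemma 3 applies with $W=D$.

Group the profiles according to the two sets and the values off the interior of the path. Each group is a copy of $\{1,\dots,K-1\}^\ell$. After subtracting $1$ from each letter, its flat members are admissible words with $k=K-2$. Hence $\mathcal E_w(u)\ge\min_{k<\ell<D}\kappa_\ell$. By Lemma 4, there is $C'$ such that $\kappa_\ell\ge(1-\delta)\pi^2k^2/(4(\ell+C'))$ for all $\ell>k$. Taking $\delta$ small completes the proof. ∎

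The matching constructions use a barbell for $K=2$ and a lollipop for $K\ge3$. Let $\mathbb G_n$ be the family of all connected graphs on $V$. Let $\mathbb G_{n,m,D}$ consist of those with at most $m$ edges and diameter at most $D$.

**Theorem 3.** *Fix $K\ge3$ and let $n\to\infty$.*

*(a) If $n\le m\le n^2/5$, $\log n=o(D)$ and $D=o(n)$, then*

$$R_2(\mathbb G_{n,m,D})\sim\frac{16}{nmD},\qquad R_K(\mathbb G_{n,m,D})\sim\frac{\pi^2(K-2)^2}{mD}.$$

*(b) Over all connected graphs,*

$$R_2(\mathbb G_n)=\Theta(n^{-4}),\qquad R_K(\mathbb G_n)\sim\frac{27\pi^2(K-2)^2}{2n^3}.$$

*Proof.* The bounds of Lemma 5 decrease in $m$ and $D$. In (a) we have $D\to\infty$ and $D=o(m)$, which gives the lower bounds.

For (b), let $G$ have $m$ edges and diameter $D$. A vertex off a shortest path of length $D$ has at most three neighbors on it, so $m\le(n-D)^2/2+3n$. The product $D(n-D)^2/2$ is largest at $D=n/3$, and therefore

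$$(m+CD)(D+C)\le\tfrac2{27}n^3+O(n^2).$$

Lemma 5 now gives the lower bounds, including $R_2(\mathbb G_n)\ge(216-o(1))n^{-4}$. The same trade-off between edges and diameter underlies the extremal problem for relaxation times [17].

The upper bounds are proved in Appendix II. ∎

**Remark 2.** Together, Theorems 1 and 3(a) show that the coefficient $nmD$ of $J$ in Theorem 2 is optimal up to a factor $16+o(1)$ in the regime of (a).

The constructions also explain the jump between $K=2$ and $K=3$. For range $2$ the network confines only two walkers. For range $3$ it must keep the $0$ away from every $2$ and the $3$ away from every $1$, so it has to maintain an interface between a population of $1$'s and a population of $2$'s. For range $K$ there are $K-2$ such interfaces, each of width about $D/(K-2)$.

## V. Conclusion

We have determined the information rate at which a dynamic network can prevent unbiased quantized consensus, for every family of connected graphs closed under relabeling. We have also bounded the convergence time of any causal network in terms of the information it uses, and evaluated the critical rate for large networks.

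Two questions remain open. For $K=2$ over all connected graphs, we found the order $n^{-4}$ but not the leading constant. Also, Remark 1 realizes the critical rate with actual bits only when many networks share a channel, and the least bit rate for a single network may be larger.

## Appendix I: Omitted Proofs

*Proof of Lemma 3.* Write $P=P_G$, $\Delta=\Delta_G(\mu)$ and $v=\sqrt{\mu P}$. All operators act on functions on $\{0,\dots,K\}^V$.

**Step 1: $\mathrm{Id}+P\ge c\,\mathrm{Id}$ for some $c=c(K)\in(0,1]$.** Put $r=(K+1)^2$, and take $n$ large enough that $2m\ge r$. Double every edge, take an Euler tour, and cut it into walks with lengths in $[r,2r)$. There are at least $m/r$ walks. Each uses at least $r/2>\binom{K+1}2$ distinct edges, and so visits at least $K+2$ vertices.

The sum of $\mathrm{Id}+\sigma_e$ along one walk is positive definite. Indeed, a null vector changes sign under the transposition of each edge of the walk, and hence under the transposition of any two of its vertices. Every profile repeats a value on these vertices, so the null vector is zero.

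Up to relabeling there are finitely many such walks, so the least eigenvalues of these sums are at least some $c'(K)>0$. Summing over the walks gives $2m(\mathrm{Id}+P)\ge(m/r)c'\,\mathrm{Id}$.

**Step 2: $\|u-v\|^2\le4\Delta/c$.** Let $\psi(s,t)=s^2\ln(s^2/t^2)-s^2+t^2$. Then

$$m\Delta=\sum_{x,e}\psi\big(u(\sigma_ex),v(x)\big).\tag{5}$$

The inequality $\ln(s/t)\ge1-t/s$ gives $\psi(s,t)\ge(s-t)^2$. Hence

$$\Delta\ge\frac1m\sum_e\|\sigma_eu-v\|^2=\langle u,(\mathrm{Id}-P^2)u\rangle+\|Pu-v\|^2 .$$

By Step 1, $\|u-Pu\|^2\le(2/c)\langle u,(\mathrm{Id}-P^2)u\rangle$. The claim follows from $\|u-v\|^2\le2\|u-Pu\|^2+2\|Pu-v\|^2$.

**Step 3: replacing $v$ by $u$.** Let $\chi(s,t)=\min\{\sqrt{\psi(s,t)},\,2|s-t|\}$. Since $\psi(s,t)+\psi(t,s)=2(s^2-t^2)\ln(s/t)\ge4(s-t)^2$, we have

$$\chi(s,t)^2+\chi(t,s)^2\ge4(s-t)^2.\tag{6}$$

The function $\chi$ is $22$-Lipschitz in $t$. For $t\le e^{-3}s$ we have $\psi\ge5s^2$, so $\chi=2(s-t)$. For larger $t\ne s$,

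$$\big|\partial_t\sqrt\psi\big|=\frac{|t^2-s^2|}{t\sqrt\psi}\le\frac{s+t}t<22.$$

Now use (5), the bound $\psi\ge w_e(x)\chi^2$, and the inequality $(a-b)_+^2\ge(1-\delta)a^2-b^2/\delta$ for $a,b\ge0$. They give

$$m\Delta\ge(1-\delta)\sum_{x,e}w_e(x)\,\chi\big(u(\sigma_ex),u(x)\big)^2-\frac{22^2}\delta W\|u-v\|^2 .$$

By (6) and the symmetry of the weights, the sum is at least $4\mathcal E_w(u)$. Step 2 bounds the last term and completes the proof. ∎

The next proof uses block averaging, as in the theory of hydrodynamic limits [18].

*Proof of Lemma 4.* A vector of zero energy is invariant under all permutations. Exchanging the first and last letters of an admissible word makes it inadmissible. Hence $\kappa_\ell>0$.

**Step 1: long transpositions.** Write $N_{ab}=\mathrm{Id}-\sigma_{ab}$. We use the moving particle lemma on a line (see [19] for general graphs):

$$N_{ab}\le(b-a)\sum_{a\le i<b}N_{i,i+1}.\tag{7}$$

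It follows by induction from $N_{13}/(p+q)\le N_{12}/p+N_{23}/q$ for $p,q>0$. This last inequality can be checked in the irreducible representations of the symmetric group on three points. It is immediate in the trivial and sign representations. In the permutation representation it is the Cauchy–Schwarz inequality, since there $\langle y,N_{ij}y\rangle=(y_i-y_j)^2$.

Let $f$ be a minimizer. We may pass to a subsequence along which $\ell\kappa_\ell$ tends to its lower limit, and assume that this limit is finite. Fix integers $q$ and $s$. For $0\le j\le q$, let $B_j$ be the block of $s$ positions that follows position $\lfloor j(\ell-s)/q\rfloor$. These blocks are disjoint for large $\ell$. Choose one position in each block, apply (7) between consecutive choices, and average. This gives

$$(\ell/q+s)\,\mathcal E(f)\ge\sum_{j=0}^{q-1}\Big(1-s^{-2}\sum_{a\in B_j,\,b\in B_{j+1}}\langle f,\sigma_{ab}f\rangle\Big).\tag{8}$$

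**Step 2: two blocks.** For any positive function $h$ and any transposition $\sigma$, the arithmetic–geometric mean inequality gives $\langle f,\sigma f\rangle\le\sum_zf(z)^2h(\sigma z)/h(z)$. Let $\alpha_c$ and $\beta_c$ count the letter $c$ of $z$ in $B_j$ and $B_{j+1}$, and take $h(z)=\prod_c\sqrt{\alpha_c!\,\beta_c!}$. Then

$$\begin{aligned}\sum_{a,b}\frac{h(\sigma_{ab}z)}{h(z)}&=\sum_c\alpha_c\beta_c+\sum_{c\ne c'}\sqrt{\alpha_c(\beta_c+1)(\alpha_{c'}+1)\beta_{c'}}\\&\le\Big(\sum_c\sqrt{(\alpha_c+1)(\beta_c+1)}\Big)^2 .\end{aligned}$$

Let $g_j(z)\in\mathbb R^{k+1}$ be the unit vector whose entries are the square roots of the letter frequencies in $B_j$. The right side of (8) is then at least

$$\sum_zf(z)^2\sum_{j=0}^{q-1}\big(1-\langle g_j(z),g_{j+1}(z)\rangle^2\big)-O_k(qs^{-1/2}).\tag{9}$$

**Step 3: regular words.** Call a word *regular* if $B_0$ contains only the letter $0$, $B_q$ contains only the letter $k$, and any two letters in the same block differ by at most one.

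An admissible word that is not regular becomes inadmissible after one transposition inside a block. One either moves a wrong letter to an end of the word, or brings together two letters that differ by at least two. By (7), the total $f^2$-mass of these words is at most

$$\sum_j\sum_{a<b\text{ in }B_j}\|f-\sigma_{ab}f\|^2\le s^3\mathcal E(f),$$

which tends to zero as $\ell\to\infty$.

Let $\Gamma$ be the curve formed by the $k$ quarter circles that join consecutive coordinate vectors of $\mathbb R^{k+1}$. It has length $k\pi/2$. For a regular word, every $g_j$ lies on $\Gamma$, and $g_0$ and $g_q$ are its two ends. Let $c_q$ be the minimum of $\sum_j\sin^2\vartheta_j$ over all such sequences of points, where $\vartheta_j$ is the angle between $g_j$ and $g_{j+1}$. Letting $\ell\to\infty$ and then $s\to\infty$ in (8) and (9) gives $\liminf\ell\kappa_\ell\ge qc_q$.

**Step 4: the length of $\Gamma$.** Equally spaced points show that $c_q=O_k(1/q)$. Hence the largest angle $\vartheta$ in a minimizing sequence of points tends to zero as $q\to\infty$.

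If two consecutive points lie on one quarter circle, their angle equals their distance along $\Gamma$. Otherwise they lie on adjacent quarter circles, since nonadjacent ones are orthogonal. If their distances from the common corner are $\alpha$ and $\beta$, then $\cos\vartheta_j=\cos\alpha\cos\beta$, so $\alpha,\beta\le\vartheta$.

Steps of the first kind must therefore cover all of $\Gamma$ outside the $\vartheta$-neighborhoods of the corners. Thus $\sum_j\vartheta_j\ge k\pi/2-2k\vartheta$. By Cauchy–Schwarz,

$$qc_q\ge\Big(\frac{\sin\vartheta}\vartheta\Big)^2\Big(\frac{k\pi}2-2k\vartheta\Big)^2\longrightarrow\frac{\pi^2k^2}4 .\qquad∎$$

## Appendix II: Constructions on Simple Networks

**Lemma 6.** *Let $G$ have $m$ edges and let $\mu$ have support $S$. Then $m\Delta_G(\mu)\le\Phi+(1+\ln m)\Lambda$, where*

$$\Phi=\sum_e\sum_{\{x,\sigma_ex\}\subseteq S}\big(\mu(x)-\mu(\sigma_ex)\big)\ln\frac{\mu(x)}{\mu(\sigma_ex)},\qquad\Lambda=\sum_e\mu\{x:\sigma_ex\notin S\},$$

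*and the inner sum in $\Phi$ is over unordered pairs.*

*Proof.* With $\nu=\mu P_G$, we have $m\Delta_G(\mu)=\sum_e\sum_{x\in S}\mu(x)\ln\big(\mu(x)/\nu(\sigma_ex)\big)$. Since $\nu(\sigma_ex)\ge\mu(x)/m$, the terms with $\sigma_ex\notin S$ contribute at most $\Lambda\ln m$.

For $y=\sigma_ex\in S$, split the logarithm as $\ln(\mu(x)/\mu(y))+\ln(\mu(y)/\nu(y))$. The first parts sum to $\Phi$. The second parts sum to

$$m\sum_{y\in S}\nu(y)\ln\frac{\mu(y)}{\nu(y)}\le m(1-\nu(S))=\Lambda.\qquad∎$$

*Upper bounds in Theorem 3 for range $2$.* Take a path with vertices $0,\dots,\ell$, where $\ell=D-2$. Split the other vertices into two groups whose sizes $n_1$ and $n_2$ differ by at most one. Join the first group to vertex $0$ and the second to vertex $\ell$. Add edges inside the groups until there are $m$ edges, which is possible in case (a) for large $n$. The diameter is $D$.

Let $h$ be the position along the path, with $h=0$ on the first group and $h=\ell$ on the second. Give the walkers the law

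$$\mu(a,b)=\big(h(b)-h(a)-1\big)_+^2/Z,$$

where the normalizing constant satisfies $Z\ge n_1n_2(\ell-1)^2$. This law is supported on nonadjacent pairs.

Only path edges contribute to $\Phi$ or $\Lambda$. A pair with masses $j^2/Z$ and $(j+1)^2/Z$ contributes $2(2j+1)\ln(1+1/j)/Z$ to $\Phi$, and the numerator tends to $4$ as $j\to\infty$. When one walker is held fixed, each $j\le\ell$ occurs at most once. There are at most $n-n_2$ possible positions for a fixed $a$, and at most $n-n_1$ for a fixed $b$. Hence

$$\Phi\le(4+o(1))\,\ell\,(n+\ell+1)/Z,\qquad\Lambda\le2n/Z .$$

In case (a) we have $n_1n_2\sim n^2/4$ and $\ln m=o(\ell)$. Lemma 6 then gives $m\Delta_G(\mu)\le(16+o(1))/(nD)$. In case (b), take $\ell=\lfloor n/3\rfloor$ and make both groups cliques. Then $m=\Theta(n^2)$, and the same estimate gives $\Delta_G(\mu)=O(n^{-4})$. ∎

*Upper bounds in Theorem 3 for range $K\ge3$.* Take a path with $D$ vertices and join all other vertices to its last vertex. Add edges among those other vertices until there are $m$ edges. The diameter is $D$.

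Put $k=K-2$, $s=\lfloor D^{3/4}\rfloor$ and $w=\lfloor(D-1-2s)/k\rfloor$. Starting at the free end of the path, mark $k+2$ segments of lengths $s,w,\dots,w,s$, with consecutive segments sharing an endpoint. Define $\mu$ by the following independent choices.

- On the first segment all values are $1$, except for a single $0$. Its position $i\in\{0,\dots,s\}$ has probability proportional to $\min(i,s-i)^2$.
- On the $j$th middle segment, position $i\in\{0,\dots,w\}$ has value $j+1$ with probability $p_i=\sin^2(\pi i/2w)$ and value $j$ otherwise, independently over $i$.
- On the last segment all values are $K-1$, except for a single $K$, placed in the same way as the $0$.

Every remaining vertex has value $K-1$. The values at shared endpoints are deterministic and consistent, and $\mu$ is supported on $S_K(G)$.

By independence, $\Phi$ and $\Lambda$ are sums over the segments. Each end segment has normalizing constant $\Theta(s^3)$. As in the previous proof, it contributes $O(s^{-2})$ to $\Phi$ and $O(s^{-3})$ to $\Lambda$.

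In a middle segment, put $\omega=\pi/(2w)$. The first and last edges contribute $2\sin^2\omega=O(w^{-2})$ to $\Lambda$ and nothing to $\Phi$. For $1\le i\le w-2$, the edge $\{i,i+1\}$ contributes nothing to $\Lambda$, and its contribution to $\Phi$ is

$$\begin{aligned}(p_{i+1}-p_i)\ln\frac{p_{i+1}(1-p_i)}{p_i(1-p_{i+1})}&=\int_{i\omega}^{(i+1)\omega}\sin2t\,dt\int_{i\omega}^{(i+1)\omega}\frac{4\,dt}{\sin2t}\\&=4\omega^2\Big(1+O\Big(\frac1{\min(i,w-1-i)}\Big)\Big).\end{aligned}$$

These contributions sum to $(\pi^2+o(1))/w$. Since $w\sim D/k$ and $\log n=o(D)$, Lemma 6 gives

$$m\Delta_G(\mu)\le\frac{k(\pi^2+o(1))}w+O\big(s^{-2}+(w^{-2}+s^{-3})\log n\big)=\frac{\pi^2k^2+o(1)}D .$$

This proves (a). For (b), take $D=\lfloor n/3\rfloor$ and make the vertices off the path a clique, so that $mD\sim2n^3/27$. ∎

*Proof of Corollary 1(2).* Let $b=\lfloor n/16\rfloor$. Take a path made of seven consecutive blocks of $b$ vertices. Attach a clique on the remaining vertices by one edge at the end of the seventh block, so that $m=\Theta(n^2)$. At the start of each period of $s$ steps, the graph is labeled so that the walkers lie in blocks $2$ and $5$.

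Call a period *successful* if both walkers stay at distance less than $b$ from their starting positions. In that case they stay in blocks $1$–$3$ and $4$–$6$ respectively, and they do not meet. One of nine symbols then identifies their two blocks, and the network exchanges these with blocks $2$ and $5$.

Until the period fails, each displacement is a martingale with increments at most $1$ in absolute value and conditional variances $2/m$. By Freedman's inequality [20], such a martingale with total conditional variance at most $v$ reaches absolute value $b$ with probability at most $2\exp(-b^2/(2v+2b/3))$. Take $v=2s/m$ and use $s\ge n^3$. Given that all earlier periods succeeded, a period fails with probability at most $p=4e^{-c'n^4/s}$, where $c'>0$ is absolute.

Hence $\mathbb ET_2\ge s(1/p-1)$. If $c$ is small enough, this is at least $s\,e^{cn^4/s}$ for all $s\le cn^4$. ∎

## References

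[1] A. Kashyap, T. Başar, and R. Srikant, "Quantized consensus," *Automatica*, vol. 43, 2007.

[2] S. R. Etesami and T. Başar, "Convergence time for unbiased quantized consensus over static and dynamic networks," arXiv:1403.4109.

[3] M. Zhu and S. Martínez, "On the convergence time of asynchronous distributed quantized averaging algorithms," *IEEE Trans. Automat. Control*, vol. 56, 2011.

[4] S. Shang, P. Cuff, P. Hui, and S. Kulkarni, "An upper bound on the convergence time for quantized consensus of arbitrary static graphs," arXiv:1409.6828.

[5] T. Başar, S. R. Etesami, and A. Olshevsky, "Convergence time of quantized Metropolis consensus over time-varying networks," arXiv:1504.01438.

[6] N. Shimizu and T. Shiraga, "Reversible random walks on dynamic graphs," arXiv:2102.08002.

[7] J. L. Massey, "Causality, feedback and directed information," *Proc. ISITA*, 1990.

[8] G. N. Nair, F. Fagnani, S. Zampieri, and R. J. Evans, "Feedback control under data rate constraints: An overview," *Proc. IEEE*, vol. 95, 2007.

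[9] T. Tanaka, P. Mohajerin Esfahani, and S. K. Mitter, "LQG control with minimum directed information: Semidefinite programming approach," *IEEE Trans. Automat. Control*, vol. 63, 2018.

[10] H. Touchette and S. Lloyd, "Information-theoretic limits of control," *Phys. Rev. Lett.*, vol. 84, 2000.

[11] J. M. Horowitz and J. L. England, "Information-theoretic bound on the entropy production to maintain a classical nonequilibrium distribution using ancillary control," arXiv:1707.00367.

[12] M. P. Leighton, J. M. Betancourt, T. Emonet, B. B. Machta, and M. C. Abbott, "Passive entropy rate bounds the information required for feedback control," arXiv:2607.16639.

[13] J. M. Horowitz and J. M. R. Parrondo, "Thermodynamic reversibility in feedback processes," *Europhys. Lett.*, vol. 95, 2011.

[14] C. T. Li and A. El Gamal, "Strong functional representation lemma and applications to coding theorems," *IEEE Trans. Inform. Theory*, vol. 64, 2018.

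[15] B. Mohar, "Eigenvalues, diameter, and mean distance in graphs," *Graphs Combin.*, vol. 7, 1991.

[16] L. Miclo, "Remarques sur l'hypercontractivité et l'évolution de l'entropie pour des chaînes de Markov finies," *Séminaire de Probabilités XXXI*, 1997.

[17] S. G. Aksoy, F. Chung, M. Tait, and J. Tobin, "The maximum relaxation time of a random walk," arXiv:1804.05500.

[18] C. Kipnis, S. Olla, and S. R. S. Varadhan, "Hydrodynamics and large deviation for simple exclusion processes," *Comm. Pure Appl. Math.*, vol. 42, 1989.

[19] J. P. Chen, "The moving particle lemma for the exclusion process on a weighted graph," *Electron. Commun. Probab.*, vol. 22, 2017.

[20] D. A. Freedman, "On tail probabilities for martingales," *Ann. Probab.*, vol. 3, 1975.
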